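\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}

\title{\bf Smooth Near-Optimal Policies via a Random Tolerance:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Lipschitz policies are robust to errors in their observations. Bukharin et al.\ (2023) justify searching for such policies with an existence theorem: a smooth environment with $n$ actions has a policy whose value is within $2\epsilon/(1-\gamma)$ of optimal and whose Lipschitz constant is at most $n\log n\,L_Q/\epsilon$. We give a short, self-contained proof, which also lowers $n\log n$ to $n-1$. The policy draws one uniform random tolerance and plays the first action that meets it, a rule borrowed from replicable reinforcement learning. Its one-step loss is at most the tolerance by definition, and it is smooth because a maximum of Lipschitz functions is Lipschitz. The proof uses no exponentials, normalizing constants, derivatives or convexity.
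\end{abstract}

\section{Introduction}

A policy that changes slowly with the state is little affected by noisy observations. This makes Lipschitz regularization attractive in multi-agent reinforcement learning (MARL), provided that it does not exclude every good policy. The central result behind the ERNIE framework of Bukharin et al.\ \cite[Section 3]{ernie} shows that, in a smooth environment, some nearly optimal policy is Lipschitz.

The difficulty is that the maximizer of the optimal $Q$-function can jump as the state moves. The usual remedy is to replace the maximizer by a softmax. One must then estimate both the value that the softmax gives up and the speed at which its output moves. We choose a policy for which both quantities can be read off from the definition.

\textbf{Theory.} We prove the existence theorem with the hypotheses and optimality gap of \cite{ernie}, and with a smaller Lipschitz constant (Theorem~\ref{thm:main}). The only outside facts used are the Bellman equations. We also prove the two accompanying results of that section, on smooth values and on robustness (Theorems~\ref{thm:values} and~\ref{thm:robust}).

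\textbf{Method.} At every step, draw $U$ uniformly from $[0,4\epsilon]$ and play the first action whose $Q^*$-value is within $U$ of the best. The expected one-step loss is at most $\EE U=2\epsilon$. The probability of passing over the first $k$ actions is a scaled and clipped difference of two maxima of $Q^*$-values, so it is Lipschitz in the state.

\textbf{Extension to Many Agents.} Scanning the actions in random order makes the Lipschitz constant logarithmic in their number (Theorem~\ref{thm:shuffle}). The existence theorem does not depend on this extension.

\textbf{Contributions.} The selection rule is due to Zhang et al.\ \cite{list}, who use it for a different purpose. Our contribution is the observation that its law is a Lipschitz policy, and the resulting proof of Theorem~\ref{thm:main}. The proofs of Theorems~\ref{thm:values} and~\ref{thm:robust} are standard.

\section{Background}

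$\bullet$ \textbf{Markov Decision Processes.} The state space $\cS\subseteq\mathbb{R}^d$ is a Borel set, discrete or not, and the action space is $\cA=\{1,\dots,n\}$. The reward $r$ is measurable with $|r|\le1$, the transition kernel is $\PP$, and the discount factor is $\gamma\in[0,1)$. Write $\PP v(s,a)=\int v(x)\,\PP(dx|s,a)$. Policies are stationary unless we say otherwise. Let $V^\pi(s)$ be the expected discounted reward of $\pi$ from $s$, and let $V^*$ be the optimal value function. These functions are measurable and satisfy the Bellman equations \cite{blackwell}
\begin{equation}\label{eq:bellman}
\begin{aligned}
V^\pi(s)&=\textstyle\sum_a\pi(a|s)\,Q^\pi(s,a), &\qquad Q^\pi&=r+\gamma\PP V^\pi,\\
V^*(s)&=\textstyle\max_a Q^*(s,a), & Q^*&=r+\gamma\PP V^*.
\end{aligned}
\end{equation}
All four are bounded in absolute value by $1/(1-\gamma)$.

$\bullet$ \textbf{Smooth Selection.} McSherry and Talwar \cite{mt} analyze the accuracy and stability of the softmax, and Karbasi et al.\ \cite{karbasi} use it to obtain stable policies from estimated $Q$-functions. Epasto et al.\ \cite{epasto} show that the best $\ell_\infty$-to-$\ell_1$ Lipschitz constant of a selection rule with loss $\epsilon$ has order $(\log n)/\epsilon$, and that the softmax attains this order. It is therefore implicit in earlier work that the constant in \cite{ernie} can be lowered. Other smooth rules project onto the simplex \cite{sparsemax} or add independent noise to every score \cite{kv}. More recently, Berry et al.\ \cite{berry} construct Lipschitz near-optimal feedbacks for a different model, risk-averse control of diffusions.

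$\bullet$ \textbf{Random Thresholds.} Zhang et al.\ \cite{list} choose the first action within a uniformly random tolerance of the best. They draw the tolerance once and show that the resulting deterministic policy is unlikely to be changed by estimation error. We redraw it at every step and study how the action distribution depends on the state. The combination of a random threshold with a random order, and the harmonic sum that analyzes it, come from Calinescu, Karloff and Rabani \cite{ckr}.

$\bullet$ \textbf{Value Comparison.} We pass from one-step errors to values by solving an inequality $D\le c+\gamma D$, a classical device (see, e.g., \cite{sy}). A robustness bound like Theorem~\ref{thm:robust}, for stationary perturbations, appears in \cite[Theorem 5]{samdp}.

\section{From Smooth Environments to Robust Policies}

We use the notion of smoothness in \cite{ernie}. For measures, $\norm{\cdot}_1$ is the total variation norm, which is the $\ell_1$ norm on a discrete space. All proofs are in Appendix~\ref{app:proofs}.

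\begin{definition}
The environment is \emph{$(L_r,L_\PP)$-smooth} if, for all $s,s',a$,
\[
|r(s,a)-r(s',a)|\le L_r\norm{s-s'},\qquad
\norm{\PP(\cdot|s,a)-\PP(\cdot|s',a)}_1\le L_\PP\norm{s-s'}.
\]
In that case we put $L_Q=L_r+\gamma L_\PP/(1-\gamma)$. A policy is \emph{$L$-smooth} if $\norm{\pi(\cdot|s)-\pi(\cdot|s')}_1\le L\norm{s-s'}$ for all $s,s'$.
\end{definition}

$\bullet$ \textbf{Smooth values.} A $Q$-function depends on the initial state only through one reward and one transition, so it inherits their smoothness.

\begin{theorem}\label{thm:values}
In an $(L_r,L_\PP)$-smooth environment, $Q^*(\cdot,a)$ and $Q^\pi(\cdot,a)$ are $L_Q$-Lipschitz for every action $a$ and policy $\pi$. If $\pi$ is $L_\pi$-smooth, then $V^\pi$ is $\bigl(L_Q+L_\pi/(1-\gamma)\bigr)$-Lipschitz.
\end{theorem}

$\bullet$ \textbf{Smooth near-optimal policies.} The next statement is the main theorem. From Theorem~\ref{thm:values} it needs only the claim about $Q^*$.

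\begin{theorem}\label{thm:main}
In an $(L_r,L_\PP)$-smooth environment, for every $\epsilon>0$ there is a policy $\pi$ such that, for all $s,s'\in\cS$,
\[
V^*(s)-V^\pi(s)\le\frac{2\epsilon}{1-\gamma}
\qquad\text{and}\qquad
\norm{\pi(\cdot|s)-\pi(\cdot|s')}_1\le\frac{(n-1)L_Q}{\epsilon}\,\norm{s-s'}.
\]
\end{theorem}

The theorem in \cite{ernie} has $n\log n$ in place of $n-1$. It follows at once, since $n-1\le n\log n$ for every $n\ge1$.

$\bullet$ \textbf{Perturbed observations.} A smooth policy is robust in any environment, smooth or not.

\begin{theorem}\label{thm:robust}
Let $\pi$ be $L_\pi$-smooth. Let the perturbations $\delta^t_s$ be measurable in $s$, with $\norm{\delta^t_s}\le\epsilon$ and $s+\delta^t_s$ in the domain of $\pi$. Then the non-stationary policy $\tilde\pi_t(\cdot|s)=\pi(\cdot|s+\delta^t_s)$ satisfies
\[
\norm{V^\pi-V^{\tilde\pi}}_\infty\le\frac{L_\pi\epsilon}{(1-\gamma)^2}
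\qquad\text{and}\qquad
\norm{Q^\pi-Q^{\tilde\pi}}_\infty\le\frac{\gamma L_\pi\epsilon}{(1-\gamma)^2}.
\]
\end{theorem}

The corresponding bounds in \cite{ernie} are both $2L_\pi\epsilon/(1-\gamma)^2$.

\begin{remark}[\textbf{Several agents}]
As in \cite{ernie}, cooperative MARL is covered by taking $\cS$ and $\cA$ to be the joint spaces. The policy of Theorem~\ref{thm:main} is then a joint policy. Like the softmax policy, it need not factor across agents.
\end{remark}

\section{Method}

\subsection{Acting with a Random Tolerance}

In state $s$, draw a fresh $U$ uniformly from $[0,4\epsilon]$. Call an action $a$ \emph{acceptable} if $Q^*(s,a)\ge V^*(s)-U$, and play the first acceptable action:
\begin{equation}\label{eq:rule}
A(s)=\min\{a\in\cA:\ Q^*(s,a)\ge V^*(s)-U\},\qquad \pi(a|s)=\Pr[A(s)=a].
\end{equation}
A maximizer of $Q^*(s,\cdot)$ is always acceptable, so $A(s)$ is well defined. This $\pi$ is the policy of Theorem~\ref{thm:main}.

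\subsection{Extension to Many Agents}

With $N$ agents and $m$ actions each, there are $n=m^N$ joint actions. Shuffling them gives a constant that grows only linearly in $N$.

\begin{theorem}\label{thm:shuffle}
In \eqref{eq:rule}, scan the actions in a fresh uniformly random order, independent of $U$. The resulting policy satisfies Theorem~\ref{thm:main} with $n-1$ replaced by $H_n=\sum_{j=1}^n 1/j\le 1+\log n$.
\end{theorem}

This is a probabilistic counterpart of the logarithmic bound that Epasto et al.\ \cite[Section 4]{epasto} prove for their piecewise linear soft-max by estimating matrix norms.

\section{Discussion}

The shortest earlier route to the existence theorem that we know applies the softmax analysis of \cite{mt}, in the form given in \cite[Theorem 3.1]{epasto}, to $Q^*$. The table compares it with the original proof, with the proofs that other known rules would give, and with ours. All of them also use the Lipschitz bound on $Q^*$ and a passage from one-step loss to value.

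\begin{center}\small
\begin{tabular}{@{}p{0.21\textwidth}p{0.33\textwidth}p{0.39\textwidth}@{}}
\toprule
Rule & One-step loss & Smoothness\\
\midrule
Softmax \cite{ernie} & Split the actions by their gap and bound an exponential tail & Compute the Jacobian, bound its norm, apply the mean value theorem\\[2pt]
Softmax \cite{mt,epasto} & Entropy bound or Jensen's inequality & Compare weights and normalizers, then convert a likelihood ratio to $\ell_1$\\[2pt]
Projection \cite{sparsemax} & Optimality in a quadratic program & Nonexpansiveness of projections and two changes of norm\\[2pt]
Noisy scores \cite{kv} & Compare the noisy and true maximizers & Overlap of two $n$-dimensional cubes\\[2pt]
Rule \eqref{eq:rule} & At most $U$ by definition & Read off from formula \eqref{eq:tail}\\
\bottomrule
\end{tabular}
\end{center}

Our argument also avoids a step of the original proof that fails as written. There, the softmax with inverse temperature $(\log n)/\epsilon$ is said to put mass at most $\epsilon$ on actions with gap at least $\epsilon$. For two actions whose values differ by exactly $\epsilon$, that mass is $1/3$, however small $\epsilon$ is. The entropy bound repairs the step, and the theorem is unaffected.

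The separate result of \cite{ernie} on approximation by wide neural networks is not treated here.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
By \eqref{eq:bellman}, each function in question has the form $Q=r+\gamma\PP v$ with $|v|\le1/(1-\gamma)$. Hence
\[
|Q(s,a)-Q(s',a)|\le|r(s,a)-r(s',a)|+\frac{\gamma}{1-\gamma}\norm{\PP(\cdot|s,a)-\PP(\cdot|s',a)}_1\le L_Q\norm{s-s'}.
\]
For the last claim, write
\[
V^\pi(s)-V^\pi(s')=\bigl\langle\pi(\cdot|s)-\pi(\cdot|s'),\,Q^\pi(s,\cdot)\bigr\rangle+\bigl\langle\pi(\cdot|s'),\,Q^\pi(s,\cdot)-Q^\pi(s',\cdot)\bigr\rangle .
\]
In absolute value, the two terms are at most $L_\pi\norm{s-s'}/(1-\gamma)$ and $L_Q\norm{s-s'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pi$ be the policy \eqref{eq:rule}.

\emph{Near-optimality.} Put $D=\sup_s\,(V^*(s)-V^\pi(s))<\infty$. We have $V^*(s)\le U+Q^*(s,A(s))$ by \eqref{eq:rule}, and $Q^*-Q^\pi\le\gamma D$ by \eqref{eq:bellman}. Therefore
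\[
V^*(s)-V^\pi(s)\le\EE\bigl[U+Q^*(s,A(s))-Q^\pi(s,A(s))\bigr]\le2\epsilon+\gamma D .
\]
Taking the supremum over $s$ gives $D\le2\epsilon/(1-\gamma)$.

\emph{Smoothness.} For $1\le k\le n$, we have $A(s)>k$ exactly when $U<V^*(s)-\max_{a\le k}Q^*(s,a)$. Thus
\begin{equation}\label{eq:tail}
p_k(s):=\Pr[A(s)>k]=\min\Bigl\{1,\ \frac{\max_{a\le n}Q^*(s,a)-\max_{a\le k}Q^*(s,a)}{4\epsilon}\Bigr\}.
\end{equation}
Both maxima are $L_Q$-Lipschitz by Theorem~\ref{thm:values}, so $p_k$ is $L_Q/(2\epsilon)$-Lipschitz. Since $\pi(k|s)=p_{k-1}(s)-p_k(s)$, with $p_0\equiv1$ and $p_n\equiv0$,
\[
\norm{\pi(\cdot|s)-\pi(\cdot|s')}_1\le2\sum_{k=1}^{n-1}|p_k(s)-p_k(s')|\le\frac{(n-1)L_Q}{\epsilon}\,\norm{s-s'}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Let $V_t$ be the value function of $(\tilde\pi_t,\tilde\pi_{t+1},\dots)$ and let $Q_t=r+\gamma\PP V_{t+1}$. Then $V_t(s)=\langle\tilde\pi_t(\cdot|s),Q_t(s,\cdot)\rangle$, with $V_0=V^{\tilde\pi}$ and $Q_0=Q^{\tilde\pi}$. Put $D=\sup_t\norm{V^\pi-V_t}_\infty<\infty$, so that $\norm{Q^\pi-Q_t}_\infty\le\gamma D$. For all $t$ and $s$,
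\[
V^\pi(s)-V_t(s)=\bigl\langle\pi(\cdot|s)-\tilde\pi_t(\cdot|s),\,Q^\pi(s,\cdot)\bigr\rangle+\bigl\langle\tilde\pi_t(\cdot|s),\,Q^\pi(s,\cdot)-Q_t(s,\cdot)\bigr\rangle .
\]
In absolute value, the two terms are at most $L_\pi\epsilon/(1-\gamma)$ and $\gamma D$. Hence $D\le L_\pi\epsilon/(1-\gamma)+\gamma D$, which gives both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shuffle}]
The chosen action is still acceptable, so the proof of near-optimality is unchanged.

Fix $s,s'$, and put $g_a=V^*(s)-Q^*(s,a)$ and $g'_a=V^*(s')-Q^*(s',a)$. Theorem~\ref{thm:values} and \eqref{eq:bellman} give $|g_a-g'_a|\le2L_Q\norm{s-s'}$. Because the scan is uniformly random, we may label the actions so that $\min(g_a,g'_a)$ is nondecreasing in $a$. Run the rule at both states with the same $U$ and the same scan, and call the chosen actions $A$ and $A'$.

Suppose $A\ne A'$, and let $j$ be the first scanned action that is acceptable at either state. Then two events occur.
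\begin{enumerate}
\item The tolerance $U$ lies between $g_j$ and $g'_j$, since otherwise both states would choose $j$.
\item Action $j$ is scanned before $1,\dots,j-1$, since by the labeling each of these is also acceptable at one of the two states.
\end{enumerate}
For a fixed $j$, these two events are independent. The first has probability at most $L_Q\norm{s-s'}/(2\epsilon)$, and the second has probability $1/j$. Writing $e_a$ for the $a$th unit vector and summing over $j$, we obtain
\[
\norm{\pi(\cdot|s)-\pi(\cdot|s')}_1=\norm{\EE[e_A-e_{A'}]}_1\le2\Pr[A\ne A']\le\frac{H_nL_Q}{\epsilon}\,\norm{s-s'}.\qedhere
\]
\end{proof}

\end{document}
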